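# Approximating the Ambiguity Rate Is at Least as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ambiguity rate $h_a$ of Jurgens and Crutchfield measures how quickly a process's optimal predictor discards its past. They use it to estimate the statistical complexity dimension $d_\mu$ of hidden Markov models with two states, and they ask for efficient algorithms with more states. We show that two states are already intractable in the worst case. Assuming Learning with Errors (LWE) is hard, no polynomial-time algorithm approximates $d_\mu$, or the ratio of $h_a$ to the entropy rate, within any constant error below $1/2$. This holds for exactly given, positive, invertible rational matrices over growing alphabets. Both quantities lie in $[0,1]$, so the constant is best possible. Assuming Ring-LWE is hard, the bound for $d_\mu$ holds for nonnegative matrices over an alphabet whose size depends only on the error. With no assumption, computing $h_a$ to a requested number of bits is #P-hard for two states and growing alphabets. The LWE bound also applies to the Hausdorff dimension of rational self-similar sets and measures on the line.

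## I. Introduction

A simple random mechanism can be very demanding to predict. A hidden Markov model with two states typically forces its optimal predictor, the ε-machine, to distinguish a continuum of causal states. The information dimension of their distribution is the *statistical complexity dimension* $d_\mu$. It gives the number of bits the predictor stores for each additional bit of resolution [1].

The predictor receives information at the entropy rate $h_\mu$, and loses information when different pasts lead to the same state. Jurgens and Crutchfield named the rate of loss the *ambiguity rate* $h_a$ [2]. For two hidden states they gave the formula

$$d_\mu=\frac{h_\mu-h_a}{|\lambda|},\tag{1}$$

where $\lambda$ is the predictor's Lyapunov exponent. They evaluated it by Ulam's grid method, and identified an efficient and accurate algorithm for more hidden states as the next step.

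The following shows that, under standard cryptographic hypotheses, no algorithm is both efficient and accurate even for two states.

1. If LWE is hard, no polynomial-time algorithm tells $d_\mu\le\varepsilon$ from $d_\mu\ge1-\varepsilon$. Nor can one tell a predictor that retains almost all incoming information from one that discards almost all of it. The alphabet is part of the input (Theorem 1).
2. If Ring-LWE is hard, the statement about $d_\mu$ holds for a fixed alphabet that depends only on $\varepsilon$ (Theorem 2).
3. With no hypothesis, and with the alphabet part of the input, computing $h_a$ to high precision is #P-hard (Theorem 3).

The mechanism is that a two-state predictor can be made to compute a linear hash of its recent observations. There are hashes that preserve nearly everything and hashes that destroy nearly everything, and under LWE the two kinds cannot be efficiently told apart. The ambiguity rate tells them apart.

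Earlier work supplies formulas and convergent estimates. For invertible contractions, $h_\mu-h_a$ is the projection entropy of Feng and Hu, whose theorem proves Eq. (1) [3]. Feng and Feng derived convergent partition bounds for self-similar measures from it [4]. The dimension of such a measure on the line is determined by its random walk entropy and Lyapunov exponent. This follows from Hochman's work for algebraic parameters [5] and was recently proved for all parameters [6]. These results do not bound the cost of evaluation. Lower bounds are known for Lyapunov exponents of large matrices [7] and for the output entropy of circuits and polynomial maps [8]. We know of none for the dimension of a finite rational system of invertible maps of the line.

Three ideas are borrowed. Lossy functions are due to Peikert and Waters [9], and their construction from noisy low-rank matrices is standard in lattice cryptography [10]. Averaging collisions over parameters is the transversality method [11]. Overlaps caused by a common fixed point have been studied by Bárány and Verma, among others [12]. The new step is to realize a lossy function in a stationary two-state predictor, so that its loss controls the dimension.

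Sections II and III review processes and the hardness hypotheses. Section IV introduces marked machines, and Section V bounds their dimension by two entropies of a single run of symbols. Section VI constructs the hard examples and proves the theorems.

## II. Processes

Logarithms are to base two unless written $\ln$.

**Definition 1.** A *two-state machine* consists of a finite alphabet $\mathcal A$ and nonnegative rational $2\times2$ matrices $T^{(x)}$, $x\in\mathcal A$, whose sum is stochastic and irreducible. Its *size* is the total binary length of the entries.

With $\pi$ the stationary row vector, the machine generates the stationary ergodic process

$$\Pr(X_0\cdots X_{n-1}=x_0\cdots x_{n-1})=\pi T^{(x_0)}\cdots T^{(x_{n-1})}\mathbf 1 .$$

The *mixed state* $\eta_t$ is the distribution of the hidden state given the symbols before time $t$. On symbol $x$ it is updated by $\eta\mapsto\eta T^{(x)}/\eta T^{(x)}\mathbf 1$. Its law is the *Blackwell measure* $\mu_B$.

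In every machine below, some symbol has different emission probabilities in the two hidden states. Distinct mixed states therefore make distinct predictions, and they are the process's causal states.

Following Ref. [2],

$$h_\mu=H[X_0\mid\eta_0],\qquad h_a=H[X_0,\eta_0\mid\eta_1],\qquad d_\mu=\lim_{n\to\infty}\frac{H\big[\lfloor2^n\eta_0(2)\rfloor\big]}{n}.$$

Our matrices are invertible, so $h_a=H[X_0\mid\eta_1]$. An inequality for $d_\mu$ will mean that both the lower and the upper limit satisfy it. Both lie in $[0,1]$.

We use two published facts.

**Fact 1** [13]. Suppose a probability measure on $[0,1]$ vanishes on Borel sets of Hausdorff dimension below $s$ and is carried by a set of packing dimension at most $s'$. Then its lower and upper information dimensions lie in $[s,s']$.

**Fact 2** [3, Theorem 2.8]. Suppose that, in a smooth coordinate $z$, the update maps $f_x$ preserve a compact interval containing the states. Suppose also that they extend to contracting $C^1$ diffeomorphisms of an open neighborhood into itself. Then $\mu_B$ is exact dimensional, and Eq. (1) holds with $\lambda=\mathbb E\log|f'_{X_0}(z_0)|$.

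To match Ref. [3], take the ergodic measure there to be the law of $(X_0,X_{-1},\ldots)$. Its projection entropy is by definition $H[X_0\mid\eta_0]-H[X_0\mid\eta_1]$.

## III. Hardness Hypotheses

Let $D$ be a growing parameter. We consider a ring $R$ and an integer $k$ in two settings:

- **LWE** [14]: $R=\mathbb Z$ and $k=D$.
- **Ring-LWE** [15]: $R=\mathbb Z[u]/(u^D+1)$, with $D$ a power of two, and $k=1$.

**Hypothesis.** For every sufficiently large integer $a$ there are an efficiently computable modulus $q\in[D^a,2D^a]$ and an efficiently samplable error distribution on $R$, with coefficients bounded by $D^2$, such that the following holds. Let $N$ be polynomially bounded, let $C\in(R/qR)^{k\times N}$ and $s\in(R/qR)^k$ be uniform, and let $e$ consist of $N$ independent errors. Then no randomized polynomial-time algorithm distinguishes $(C,sC+e)$ from uniform with constant advantage.

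This follows from the usual decision assumptions, with prime moduli and Gaussian errors. Breaking those would give quantum polynomial-time algorithms for worst-case problems on general lattices and on ideal lattices, respectively [14, 15].

**Definition 2.** A matrix $M$ over $R/qR$ is *structured* if $M=SC+E$, where $S$ has $k$ columns, $C$ has $k$ rows, and all coefficients in $E$ have absolute value at most $D^2$.

The standard hybrid argument replaces the rows of a random $SC+E$ by uniform rows, one at a time. It gives the only consequence of the hypothesis that we need.

**Fact 3.** Under the hypothesis, for matrices of polynomial size, no randomized polynomial-time test accepts a uniform $M$ with probability at least $0.6$ while accepting each structured $M$ with probability at most $1/3$.

Below, an algorithm *distinguishes* two classes of inputs if it answers correctly with probability at least $2/3$ on every input from either class.

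## IV. Marked Machines

We first turn a list of affine maps into a two-state machine. One extra symbol, the marker $\square$, shrinks the simplex to a tiny interval. The symbols that follow it then write on fresh digits of the mixed state.

**Definition 3.** Let $\mathcal O$ be a finite set of *ordinary* symbols. For $x\in\mathcal O$ take rationals $p_x>0$, $r_x\in(0,1]$ and $t_x\in[0,1]$, with some $r_x<1$ and with $\theta=1-\sum p_x>0$. Take rationals $0<\tau\le\theta^2/8$ and $0<\beta\le1/4$. Put

$$v(z)=\frac{(1,\tau z)}{1+\tau z},\qquad m_1=\theta-\tau\sum p_xt_x,\qquad m_2=1-\sum p_xr_x .$$

The *marked machine* has alphabet $\mathcal O\cup\{\square\}$ and matrices

$$T^{(x)}=p_x\begin{pmatrix}1&\tau t_x\\0&r_x\end{pmatrix},\qquad T^{(\square)}=\begin{pmatrix}m_1\,v(1)\\ m_2\,v(1+\beta)\end{pmatrix}.$$

The matrices are invertible, and their sum is positive and stochastic. The marker's emission probabilities differ, since $0<m_1\le\theta<m_2$.

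Write mixed states as $v(z)$. Direct multiplication gives the update maps

$$f_x(z)=r_xz+t_x,\qquad f_\square(z)=1+\beta\phi(z),\qquad \phi(z)=\frac{\kappa z}{1+\kappa z},$$

where $\kappa=\tau m_2(1+\tau)/\big(m_1(1+\tau+\tau\beta)\big)$ lies in $[\tau/2,1/7]$. Hence, for $z,z'\ge0$,

$$0\le\phi\le1,\qquad \frac{\tau\,|z-z'|}{2(1+z)(1+z')}\le|\phi(z)-\phi(z')|\le|z-z'|.\tag{2}$$

A *run* is the possibly empty word between two consecutive markers. For a word $w$ over $\mathcal O$, let $F_w(z)=r_wz+t_w$ be the composition of its maps, first letter first. Let $p_w$ be the product of the $p_x$ over its letters.

We compare the stationary law $P$ of a run $W$ with the reference law $P_0(w)=\theta p_w$, which would hold if the symbols were independent.

**Lemma 1.**

(a) The probability that $n$ consecutive runs are $w_1,\ldots,w_n$ is within a factor $2^n$ of $\prod_iP(w_i)$.

(b) $P\ge(1-\theta)P_0$.

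(c) $\mathbb E_P\,g\le2\,(\mathbb E_{P_0}\,g^2)^{1/2}$ for every function $g\ge0$ of a run.

*Proof.* After a marker the state $z$ lies in $[1,1+\beta]$. Given the past, the next run is $w$ with probability

$$P_z(w)=p_w\,\frac{m_1+m_2\tau F_w(z)}{1+\tau z}.$$

Over this range of $z$, the expression varies by a factor of at most $(1+\beta)^2<2$. Since $P$ is an average of the $P_z$, part (a) follows.

Part (b) follows from $(\theta-\tau)/(1+2\tau)\ge\theta(1-\theta)$.

Finally, $F_w(z)\le|w|+2$ gives $P/P_0\le1+\tau(|w|+2)/\theta$. Under $P_0$ the length is geometric with parameter $\theta$, so this ratio has $L^2$ norm at most $1+3\tau/\theta^2<2$. Cauchy–Schwarz gives (c). ∎

## V. Statistical Complexity Dimension

### A. Dimension from a Single Run

Each run contributes about $\log(1/\beta)$ binary digits to the state. The dimension is roughly the fraction of those digits that the run fills with information. To make this precise, set

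$$\xi(w)=\Big\lfloor\frac{F_w(1)}{\beta}\Big\rfloor,\qquad \gamma(w)=\frac{\beta\tau r_w}{2(|w|+3)^2},\qquad \Lambda=-\mathbb E\log\gamma(W).$$

Both $\Lambda$ and $H[W]$ are finite, since $\mathbb E|W|<\infty$. We write $H[F_W]$ for the entropy of the random map $F_W$, so that words with the same map are identified.

**Lemma 2.** Every marked machine satisfies

$$\frac{H[\xi(W)]-3}{\Lambda}\;\le\;d_\mu\;\le\;\frac{H[F_W]+1}{\log(1/\beta)} .$$

*Proof.* Condition on $X_0=\square$. Read the earlier runs backward as $W_1,W_2,\ldots$. Let $Z_0,Z_1,\ldots$ be the states just before the successive markers, also read backward. These sequences are stationary and ergodic, since they come from a first-return map of an ergodic system. They satisfy

$$Z_{i-1}=F_{W_i}\big(1+\beta\phi(Z_i)\big)\in\big[F_{W_i}(1),\,F_{W_i}(1)+\beta\big].\tag{3}$$

In particular, $1+Z_{i-1}\le|W_i|+3$. Let $\nu$ be the law of $Z_0$.

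*Upper bound.* If two histories share the maps $F_{W_1},\ldots,F_{W_n}$, their values of $Z_0$ differ by at most $\beta^n$, by (2) and (3). Lemma 1(a) and the ergodic theorem then give, almost surely,

$$\nu\big([Z_0-\beta^n,Z_0+\beta^n]\big)\ge2^{-n(H[F_W]+1+o(1))}.$$

So $\nu$ is carried by a set whose packing dimension is at most the stated upper bound.

*Lower bound.* Put $\iota(w)=-\log\Pr(\xi(W)=\xi(w))$ and $h=\mathbb E\,\iota(W)=H[\xi(W)]$. Fix $\delta>0$, and let $G_n$ be the event that

$$\sum_{i\le n}\iota(W_i)\ge n(h-\delta)\quad\text{and}\quad\prod_{i\le n}\gamma(W_i)\ge2^{-n(\Lambda+\delta)}.$$

Almost surely $G_n$ holds for all large $n$.

Fix an interval $I$ of length $2^{-n(\Lambda+\delta)}$. Form the tree of all sequences $(w_1,\ldots,w_n)$ that occur on $G_n\cap\{Z_0\in I\}$. We claim that $\xi$ takes at most three values on the children of any node.

Take two histories in this event that share $W_1,\ldots,W_j$, with $0\le j<n$. Label them so that $|W_{j+1}|\ge|W'_{j+1}|$. By (2) and (3),

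$$|I|\ge|Z_0-Z_0'|\ge|Z_j-Z_j'|\prod_{i=1}^{j}\frac{\beta\tau r_{W_i}}{2(|W_{i+1}|+3)^2}\ge\frac{|Z_j-Z_j'|}{\beta}\prod_{i=1}^{j+1}\gamma(W_i)\ge\frac{|Z_j-Z_j'|}{\beta}\,|I|.$$

Thus $|Z_j-Z_j'|\le\beta$. By (3), $F_{W_{j+1}}(1)$ and $F_{W'_{j+1}}(1)$ differ by at most $2\beta$, which proves the claim.

The sum of $P(w)2^{\iota(w)}$ over all words with a given value of $\xi$ is one. So the sum of $\prod_iP(w_i)2^{\iota(w_i)}$ over the leaves of the tree is at most $3^n$. Lemma 1(a) now yields

$$\Pr(G_n,\ Z_0\in I)\le6^n\,2^{-n(h-\delta)}\le2^{-n(h-3-\delta)}.$$

Apply the mass distribution principle on each event $\bigcap_{n\ge n_0}G_n$, and let $\delta\to0$. It follows that $\nu$ vanishes on sets of Hausdorff dimension below $(h-3)/\Lambda$.

*Passing to $\mu_B$.* Decomposing by the word observed since the last marker gives $\mu_B\le\sum_w(v\circ F_w\circ f_\square)_*\nu$. These countably many maps are locally bi-Lipschitz, so both conclusions pass to $\mu_B$. Fact 1 completes the proof. ∎

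To use the lower bound we average over machines. Suppose the maps depend on a random matrix $M$, while $P_0$ and $\beta$ do not. Partition the runs into classes $\sigma$, also not depending on $M$. Let $\mathrm{Col}(\sigma)$ be the probability that $\xi(w)=\xi(w')$, where $M$, $w$ and $w'$ are independent and both words have law $P_0(\cdot\mid\sigma)$. Then

$$\mathbb E_M\,H[\xi(W)]\ge(1-\theta)\sum_\sigma P_0(\sigma)\log\frac1{\mathrm{Col}(\sigma)}.\tag{4}$$

Indeed, Lemma 1(b) and concavity reduce the claim to the entropy within one class. That entropy is at least minus the logarithm of its collision probability. Jensen's inequality then handles the average over $M$.

### B. Scaling Machines

Call a marked machine *scaling* if $t_x=0$ and $r_x\le1/2$ for all ordinary $x$. Its state stays in $[0,2]$, where the marker has probability between $\theta$ and $\theta+2\tau$.

**Lemma 3.** A scaling machine satisfies Eq. (1). Its process has a two-state presentation with positive invertible rational matrices, computable in polynomial time, and with the same $h_a$ and $d_\mu$.

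*Proof.* All update maps preserve $[0,2]$ and contract $[-1,3]$ into its interior. So Fact 2 applies.

For $z\in[-1,3]$ and every symbol $x$, the vector $v(z)T^{(x)}$ is a positive multiple of $v(f_x(z))$. For the marker this uses $m_1>\tau m_2$. The vector is therefore a strictly positive combination of $v(-1)$ and $v(3)$.

Let $B$ have these two rows. The matrices $BT^{(x)}B^{-1}$ are positive. They generate the same process, because $B\mathbf 1=\mathbf 1$, and their mixed states are $\eta B^{-1}$. ∎

## VI. Hard Examples

In Sections VI A–C, $c$ is a large fixed integer and $D\to\infty$. The notation $O(\cdot)$ hides an absolute constant and applies once $D$ is large in terms of $c$. The notation $o(\cdot)$ is taken with $c$ fixed.

### A. Example: Hidden Low Rank

**Theorem 1.** *Assume the LWE hypothesis and fix $0<\varepsilon<1/2$. Given a two-state machine, no randomized polynomial-time algorithm distinguishes*

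*(a) $d_\mu\le\varepsilon$ from $d_\mu\ge1-\varepsilon$,*

*and none distinguishes*

*(b) $h_a\ge(1-\varepsilon)h_\mu$ from $h_a\le\varepsilon h_\mu$.*

*This remains true when the matrices are positive and invertible and their update maps are distinct.*

*Proof.* Put

$$a=c^3+1,\qquad L=aD,\qquad N=L^{c^2+1},\qquad U=L\log L,$$

and take $q\in[D^a,2D^a]$ from the hypothesis. Given $M\in\{0,\ldots,q-1\}^{L\times N}$, build a scaling machine with one ordinary symbol for each column:

$$\theta=\frac1L,\qquad \tau=\frac{\theta^2}8,\qquad p_x=\frac{1-\theta}N,\qquad r_x=\frac12\prod_{s=1}^L\big(1-(4q)^{-s}\big)^{M_{sx}}.$$

Set $\beta=L^{-bL}$, with $b=c$ for part (a) and $b=c^3$ for part (b). The construction takes polynomial time, because $q$ and $N$ are polynomial in $D$.

Write $\alpha_x=-\ln(2r_x)=\sum_sM_{sx}g_s$, where $(4q)^{-s}\le g_s\le2(4q)^{-s}$. Summing the geometric series gives $\alpha_x\le2/3$, and so $1/4\le r_x\le1/2$. The same sum, started after the first entry in which two columns differ, shows that distinct columns give values of $\alpha$ at least $(4q)^{-L}/3$ apart.

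For every $M$ we have

$$\Lambda=(b+o(1))U,\qquad |\lambda|=(b+o(1))\log L,\qquad h_\mu=(c^2+1+o(1))\log L.\tag{5}$$

The first estimate uses $\mathbb E|W|=O(L)$, from Lemma 1(c). For the second, markers have frequency $(1+o(1))/L$ and each contributes $bU+O(\log L)$, while each ordinary symbol contributes at most $2$. For the third, $h_\mu\le\log(N+1)$. Conversely, in every state each ordinary symbol has probability at most $1/N$, and together they have probability at least $1-2\theta$. Hence $h_\mu\ge(1-2\theta)\log N$.

*Structured matrices.* Let $n(w)\in\mathbb Z^N$ count the letters of a word of length $\ell$. The map $F_w$ is determined by $\ell$ and the integer vector $Mn(w)$. Modulo $q$,

$$Mn(w)\equiv S\,(Cn(w))+En(w),$$

which has at most $q^D(2D^2\ell+1)^L$ values. The vector $\lfloor Mn(w)/q\rfloor$ has at most $(\ell+1)^L$ values. Since $q^D\le(2L)^L$, the number of distinct maps from words of length $\ell$ satisfies

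$$J_\ell\le(4L^3)^L(\ell+1)^{2L}.\tag{6}$$

Therefore $H[F_W]\le H[|W|]+\mathbb E\log J_{|W|}=O(U)$. Lemma 2 and Eqs. (1) and (5) give

$$d_\mu=O(1/b),\qquad h_a/h_\mu=1-O(1/c^2).\tag{7}$$

*Uniform matrices.* Now the $\alpha_x$ are independent. By the separation above, each lies in a given interval of length $\delta$ with probability at most $q^{-L}+3\cdot4^L\delta$.

Classify runs by their length $\ell$. Two independent uniform words of that length have equal letter counts with probability at most $\ell!/N^\ell$. Otherwise some letter $x$ has different counts in the two words. Since $r_w,r_{w'}\ge4^{-\ell}$, the equality $\xi(w)=\xi(w')$ forces

$$|\ln r_w-\ln r_{w'}|\le4^\ell\beta .$$

Given the other columns, this confines $\alpha_x$ to an interval of length $2\cdot4^\ell\beta$. Since $q^{-L}\le\beta$,

$$\mathrm{Col}(\ell)\le(\ell/N)^\ell+7\cdot4^{L+\ell}\beta .$$

Uniformly for $\ell\le cL$, it follows that

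$$\log\frac1{\mathrm{Col}(\ell)}\ge\big(\min\{c^2\ell/L,\ b\}-o(1)\big)U .$$

Under $P_0$, the ratio $|W|/L$ converges in law to a standard exponential variable. Lemma 2 and Eqs. (4) and (5) yield

$$\mathbb E_M\,d_\mu\ge\int_0^c\min\{c^2y/b,\ 1\}\,e^{-y}\,dy-o(1).\tag{8}$$

For $b=c$, the integral is at least $e^{-1/c}-e^{-c}\ge1-2/c$. So $\mathbb E_M[1-d_\mu]=O(1/c)$.

For $b=c^3$, the integral equals $(1-(c+1)e^{-c})/c$. Equations (1) and (5) then give $\mathbb E_M[h_a/h_\mu]=O(1/c^2)$.

*The reduction.* Choose $c$ large in terms of $\varepsilon$. By (7), every structured matrix gives the first alternative in (a), or in (b), according to the choice of $b$. By Markov's inequality, a uniform matrix gives the second alternative with probability at least $0.95$.

A uniform matrix also has distinct columns with probability $1-o(1)$, and distinct columns give distinct maps. Reject any matrix with a repeated column. Otherwise, run the supposed algorithm on the positive presentation from Lemma 3, and accept if it reports the second alternative. This test contradicts Fact 3. ∎

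Reference [2] separates three sources of ambiguity: identical maps, overlaps, and noninvertible maps. Only overlaps contribute here. Moreover, Eq. (5) gives $h_\mu$ and $\lambda$ in advance, up to a factor $1+o(1)$. The difficulty of evaluating Eq. (1) lies entirely in the overlap correction.

### B. Example: Self-Similar Sets

The same construction applies to classical iterated function systems.

**Corollary.** *Assume the LWE hypothesis and fix $0<\varepsilon<1/2$. Given a finite list of contracting similarities of the line with rational coefficients, no randomized polynomial-time algorithm distinguishes attractors of Hausdorff dimension at most $\varepsilon$ from those of dimension at least $1-\varepsilon$. The same holds for self-similar measures with rational weights.*

*Proof.* Take $b=c$. On $[0,2]$, use the maps $z\mapsto r_xz$ with weights $p_x$, and the map $z\mapsto1+\beta z/2$ with weight $\theta$.

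The runs are now independent with law $P_0$, and $\phi(z)=z/2$ satisfies (2) on $[0,2]$. So the proof of Lemma 2 applies unchanged. That proof bounds the Hausdorff dimension of the measure from below. Hence (8) holds for this dimension, and therefore also for the attractor's.

Now let $M$ be structured. Only countably many points have an address with finitely many markers. For every $n$, the rest of the attractor is covered by the images of $[0,2]$ under $n$-fold compositions of the distinct maps $z\mapsto r_w(1+\beta z/2)$. Put $s=6/c$. By (6), the $s$th powers of the ratios of these maps sum to at most

$$\beta^s\sum_\ell J_\ell\,2^{-s\ell}\le L^{-6L}\,L^{(5+o(1))L}<1 .$$

The attractor and the measure thus have dimension at most $6/c$. Markov's inequality and Fact 3 finish the proof as before. ∎

### C. Example: A Fixed Alphabet

Theorem 1 spends one symbol on each column of $M$. With a polynomial matrix, shifts of a few columns do the same work. The hard instances then lie in a single finite-dimensional family.

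**Theorem 2.** *Assume the Ring-LWE hypothesis and fix $0<\varepsilon<1/2$. There is an alphabet, depending only on $\varepsilon$, over which no randomized polynomial-time algorithm distinguishes two-state machines with $d_\mu\le\varepsilon$ from those with $d_\mu\ge1-\varepsilon$. The matrices may be required to be invertible.*

*Proof.* Put $K=8c^4+1$ and $U=D\log D$, and take $q\in[D^c,2D^c]$ from the hypothesis. Let $M$ be a $c\times K$ matrix over $R/qR$. Represent its entries by polynomials $M_{sx}(u)$ of degree below $D$, with coefficients in $\{0,\ldots,q-1\}$.

The ordinary symbols are $1,\ldots,K$ and a shift symbol $\triangle$. Their maps are

$$f_x(z)=z+t_x,\qquad t_x=\sum_{s=0}^{c-1}q^{-sD-1}M_{sx}(1/q),\qquad f_\triangle(z)=z/q .$$

Thus the base-$q$ digits of $t_x$ list the coefficients in column $x$. Set

$$\theta=\frac c{D^2},\qquad p_\triangle=\frac1D-\theta,\qquad p_x=\frac{1-1/D}K,\qquad \tau=\frac{\theta^2}8,\qquad \beta=q^{-cD}.$$

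A run with $j$ shifts is divided by them into $j+1$ segments. Under $P_0$, the number $j$ is geometric with parameter $c/D$. The segment lengths are geometric with parameter $1/D$, and their letters are uniform. All these choices are independent. By Lemma 1(c),

$$\log(1/\beta)=(c^2+o(1))U,\qquad \Lambda=(c^2+O(1))U .$$

Let $n_{x,i}$ count the occurrences of $x$ that have exactly $i$ shifts after them in the run, and put $n_x(u)=\sum_{i=0}^jn_{x,i}u^i$. Then

$$F_w(z)=q^{-j}z+\sum_{x=1}^Kn_x(1/q)\,t_x .\tag{9}$$

*Structured matrices.* Fix $j$ and $\ell=|w|$. By (9), the map is determined by the $c$ polynomials $y_s=\sum_xM_{sx}n_x\in\mathbb Z[u]$. These have degree below $D+j$ and coefficients in $[0,q\ell]$. Three pieces of data determine them:

- The integer quotients of their coefficients by $q$. There are at most $(\ell+1)^{c(D+j)}$ choices.
- Their coefficients of degree at least $D$, modulo $q$. There are at most $q^{cj}$ choices.
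- Their images in $R/qR$, which form the vector $S(Cn)+En$. There are at most $q^D(2D^2\ell+1)^{cD}$ choices.

For the last count, $Cn$ is a single element of $R/qR$. Multiplication by $u$ permutes coefficients up to sign, so the coefficients of $En$ have absolute value at most $D^2\ell$.

The logarithm of each count has $L^2(P_0)$ norm $O(cU)$, because the $L^4(P_0)$ norms of $j$ and $\log(\ell+1)$ are $O(D/c)$ and $O(\log D)$. Also, $H[j,\ell]=O(\log D)$. Lemma 1(c) gives $H[F_W]=O(cU)$, and Lemma 2 gives $d_\mu=O(1/c)$.

*Uniform matrices.* The $t_x$ are now independent and uniform on the multiples of $\beta$ in $[0,1)$. Classify runs by $j$ and the list of segment lengths. Call a class *typical* if:

- $D/c^2\le j\le D$;
- every segment is shorter than $q$; and
- at least half the segments have length at least $\sqrt D$.

The typical classes have total probability $e^{-1/c}-e^{-c}-o(1)$.

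Draw two words from a typical class. By Stirling's formula, no count vector of $m$ uniform letters has probability above $C_Km^{-(K-1)/2}$, where $C_K$ depends only on $K$. So all the counts $n_{x,i}$ agree with probability at most

$$\big(C_KD^{-(K-1)/4}\big)^{D/(2c^2)}=2^{-(c^2-o(1))U}.$$

Otherwise $n_x\ne n_x'$ for some $x$. Their coefficients are base-$q$ digits, so $|n_x(1/q)-n_x'(1/q)|\ge q^{-j}$. Given the other columns, a collision confines $t_x$ to an interval of length $2\beta q^j$, by (9). This has probability at most $3\beta q^D$.

Every typical class therefore satisfies

$$\log\frac1{\mathrm{Col}(\sigma)}\ge(c^2-c-o(1))U .$$

Equation (4) and Lemma 2 give $\mathbb E_M\,d_\mu\ge1-O(1/c)$. Choose $c$ large in terms of $\varepsilon$, and apply Markov's inequality and Fact 3. The alphabet has $8c^4+3$ symbols. ∎

### D. Example: Counting Matchings

At high precision no cryptographic hypothesis is needed. The ambiguity rate counts coincidences between words, and these can be made to be perfect matchings.

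**Theorem 3.** *Given a two-state machine and an integer $m$ in unary, computing $h_a$ within $2^{-m}$ is #P-hard under polynomial-time Turing reductions. This holds for positive invertible matrices.*

*Proof.* Counting the perfect matchings of a bipartite graph is #P-hard [16]. Take such a graph with $n$ vertices on each side. Adding disjoint edges lets us assume that $n$ is large. Assign $2n$ of the first $2n+1$ primes to the vertices, and put $\delta=2^{-n^2}$.

We build two scaling machines with $\beta=\delta$ and $\tau=\delta^{n+1}$. Their ordinary symbols are the edges and one more symbol $\circ$. An edge has $p_x=\delta$, and $1/r_x$ is the product of its two primes. The extra symbol has $p_\circ=\delta^n$. In the first machine, $1/r_\circ$ is the product of all the vertex primes. In the second, it is the unused prime.

Give edges weight one and $\circ$ weight $n$, so that $p_w=\delta^{\mathrm{wt}(w)}$. In either machine, $r_w$ determines the weight of $w$. There are at most $(n^2+1)^j$ words of weight $j$. So weight above $n$ has $P_0$-probability at most $\omega=2^{O(n\log n)}\delta^{n+1}$.

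At time 1, let $V$ be the word observed since the last marker, and let $Y\in[1,1+\beta]$ be the state just after that marker. The current state is $r_VY$, and $X_0$ is the last letter of $\square V$. If $\nu'$ is the stationary law of the state after a marker, then

$$\Pr(V=w,\ Y\in dy)=\Pr(\square)\,p_w\,\frac{1+\tau r_wy}{1+\tau y}\,\nu'(dy).$$

This law is within $O(\tau)$ of $P_0\otimes\nu'$ in total variation.

Under the product law, $H[X_0\mid r_VY]\ge H[X_0\mid r_V,Y]=H[X_0\mid r_V]$. In the other direction, for weights at most $n$ the numbers $1/r_w$ are integers of size $2^{O(n\log n)}$. Distinct values of $r_w$ therefore give disjoint intervals $r_w[1,1+\beta]$. So some function of $r_VY$ equals $r_V$, except with probability at most $\omega$.

A change of at most $\omega$ in total variation changes a conditional entropy of $X_0$ by $O(\omega\log(|\mathcal A|/\omega))$, whatever the conditioning variable [17]. Hence, in both machines,

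$$\big|h_a-H_{P_0}[X_0\mid r_V]\big|\le\delta^{n+1/2}.$$

Now compare the two partitions of words by the value of $r_w$. Classes of weight above $n$ contribute at most $\omega\log|\mathcal A|$ to the conditional entropy. At weight at most $n$, the partitions differ in one way only. The first machine merges the word $\circ$ with the $Q$ words that list a perfect matching, where $Q$ is $n!$ times the number of matchings.

Each of these $Q+1$ words has probability $\theta\delta^n$, and the two merged groups have disjoint sets of last letters. The grouping rule for entropy gives

$$h_a^{\rm first}-h_a^{\rm second}=\theta\delta^n\big(\psi(Q)+O(\sqrt\delta)\big),\qquad \psi(Q)=(Q+1)\log(Q+1)-Q\log Q .$$

We have $\psi(Q+1)-\psi(Q)\ge1/(Q+1)$ and $Q\le(n!)^2$, whereas $\sqrt\delta=2^{-n^2/2}$. So the two ambiguity rates, each known within $\delta^{n+1}$, determine $Q$. Bisection finds it in polynomial time. Lemma 3 makes the matrices positive. ∎

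## VII. Conclusion

The ambiguity rate turned the overlap problem for two-state predictors into the evaluation of one conditional entropy [2]. The examples above show what that evaluation costs. Under LWE, no polynomial-time algorithm improves by a constant on the worst-case error of always answering $1/2$, whether for $d_\mu$ or for $h_a/h_\mu$. This covers refinements of Ulam's method, adaptive partitions, and sampling. It also rules out any replacement for Eq. (1) that can be evaluated in polynomial time. The reductions are classical, so the same conclusions hold for quantum algorithms if the hypotheses do.

These are worst-case results, and they use matrix entries of growing precision. They leave room for accurate numerics on small models such as those of Ref. [2]. Theorems 1 and 3 use growing alphabets. Theorem 2 fixes the alphabet, but it uses zero entries and concerns only $d_\mu$. Whether approximating $d_\mu$ remains hard for positive matrices over a fixed alphabet is open.
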